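\documentclass[11pt]{article}
\usepackage{mathptmx,mathrsfs,amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{Phase transition of the optimal drift for reflecting diffusion
processes in convex domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the drift, bounded by $\kappa$, which maximizes the transition
density at a point $y$ of a reflecting diffusion in a smooth bounded convex
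domain or a half-space of dimension $n\ge2$. For almost every $y$ and large
$\kappa$, we prove that it undergoes a phase transition as the horizon grows.
Apart from two short ranges of horizons, the value function has a single
maximum point, and the optimal drift nearby is asymptotically the bang-bang
field aimed at that point. This target stays near $y$ for an exponentially
long time, passes to the nearest boundary point, and then remains on the
boundary, where it follows the gradient flow of the mean curvature. The
critical horizon is determined as $\kappa\to\infty$, with its exact prefactor.
Its exponential order is
$\exp\{2\frac{n-1}{n+1}\kappa\dist(y,\partial G)\}$, where $G$ is the domain.
In a half-space the transition is shown to occur for every $\kappa>0$ and
every $y$. The proof also gives the large time profile of
$w_t=\frac12\Delta w+\kappa|\nabla w|$ on $\R^n$, $n\ge2$, for continuous
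non-negative data with compact support.
\end{abstract}

\noindent\textbf{Keywords:} Reflecting diffusion, Optimal transition density,
HJB equation, Phase transition, Metastability, Moving planes.

\noindent\textbf{MSC(2020):} Primary: 93E20, 60J60; Secondary: 35K58, 35B40,
35B25.

\section{Introduction}

Let $G\subset\R^n$, $n\ge2$, be a bounded convex domain with smooth boundary,
or a half-space, and let $\nu$ be its outer unit normal. For a Borel vector
field $b$ with $|b|\le\kappa$, denote by $q_b(s,x;t,y)$ the transition density
of the reflecting diffusion
\[
dX_t=b(t,X_t)\,dt+dB_t-\nu(X_t)\,dL_t ,
\]
where $B$ is a Brownian motion and $L$ is the boundary local time. Given
$y\in G$, we are interested in the drift which attains
$w(t,x)=\sup_{|b|\le\kappa}q_b(0,x;t,y)$.

Without a boundary one should always push straight at $y$ with full strength
\cite{KS,QZ,QRZ}. With a boundary, Qian and Xu \cite[Theorem 1 and Lemma
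4]{QX} showed that $w$ solves the Hamilton--Jacobi--Bellman (HJB) equation
\begin{equation}\label{hjb}
w_t=\tfrac12\Delta w+\kappa|\nabla w|\ \text{ in }G,\qquad
\partial_\nu w=0\ \text{ on }\partial G,\qquad w(0,\cdot)=\delta_y ,
\end{equation}
and that $b^+_\kappa(t,x)=\kappa\nabla w(t,x)/|\nabla w(t,x)|$ is optimal when
the time left is $t$. This formula does not say where the drift points. Their
simulations on the half-line display a phase transition: the point at which the
drift is aimed leaves $y$ and meets the boundary at a finite horizon.

The purpose of this paper is to establish such a transition in dimension
$n\ge2$, to locate it, and to find out what follows it. We call a maximum point
of $w(t,\cdot)$ on $\bar G$ a \emph{target} at horizon $t$, and define
\[
\tau_\kappa=\inf\{t>0:\text{ some target at horizon $t$ lies on }\partial G\}.
\]
Let $k_1,\dots,k_{n-1}\ge0$ be the principal curvatures of $\partial G$, and
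let $H=\sum k_i$. Set
\[
\theta=\frac{n-1}{n+1},\qquad\alpha=\frac2{n+1},\qquad
\lambda=\frac{2n}{(n+1)^2},\qquad\phi(r)=(\alpha r-1)e^{\alpha r},
\]
\[
A_n=\frac{2|\Sp^{n-1}|\,(n+1)!}{(n-1)(2\theta)^{n+3}}
\Big(\frac\theta\pi\Big)^{\frac{n-1}2},\qquad
A_n'=\frac{n(n+2)}{2(n-1)^2}\,\frac{|\Sp^{n-2}|}{|\Sp^{n-1}|}.
\]
Our main result is the following.

\begin{thm}\label{main}
Suppose that $y\in G$ has a unique nearest point $p\in\partial G$, at distance
$d_y$, and that $J=\prod_i(1-d_yk_i(p))>0$. Then the following hold as
$\kappa\to\infty$.

\emph{(i)} The critical horizon satisfies
\begin{equation}\label{kramers}
\tau_\kappa=(A_n+o(1))\,\sqrt J\;\kappa^{-2}(\kappa d_y)^{-\frac{n+3}2}\,
e^{2\theta\kappa d_y}.
\end{equation}

\emph{(ii)} For every $\eta>0$ there is $C$ such that, for all large $\kappa$
and all $t\ge C\kappa^{-2}$ with $|t-\tau_\kappa|\ge C\kappa^{-2}$, there is
exactly one target $s_\kappa(t)$. It lies in $G$ if $t<\tau_\kappa$ and on
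$\partial G$ if $t>\tau_\kappa$, and
\[
\Big|b_\kappa^+(t,x)+\kappa\frac{x-s_\kappa(t)}{|x-s_\kappa(t)|}\Big|
\le\eta\kappa\qquad\text{for }x\in\bar G,\quad
0<|x-s_\kappa(t)|\le\frac1{\eta\kappa}.
\]

\emph{(iii)} For $0<u<1$ we have
$\kappa\,(s_\kappa(u\tau_\kappa)-y)\to\frac1{2\theta}\log\frac1{1-u}\;\nu(p)$.

\emph{(iv)} Let $z'=A_n'\nabla_{\partial G}H(z)$ and $z(0)=p$. Then
$s_\kappa(\tau_\kappa+\kappa u)\to z(u)$ locally uniformly in $u>0$. If $z(u)$
tends to a non-degenerate local maximum of $H$ as $u\to\infty$, the convergence
is uniform in $u\ge1$.
\end{thm}

The assumption holds for almost every $y$, by the theorems of Rademacher and
Sard. Some assumption is needed, since the target never moves when $y$ is the
centre of a ball. By (iv), a controller with plenty of time is best placed at a
sharply curved part of the boundary, which may be far from $y$. For a
half-space in $\R^3$, formula \eqref{kramers} reads
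$\tau_\kappa\sim48\,\kappa^{-5}d_y^{-3}e^{\kappa d_y}$.

The collision of the target with the boundary involves no small parameter. We
treat it by a global argument, which also gives a result for every $\kappa$.

\begin{thm}\label{half}
Let $n\ge2$ and $\kappa>0$.

\emph{(i)} Let $w$ be the bounded solution of
$w_t=\frac12\Delta w+\kappa|\nabla w|$ on $\R^n$ with a continuous, compactly
supported datum $w_0\ge0$, $w_0\not\equiv0$. There are $w_\infty\in\R$, $a>0$
and $\xi\in\R^n$ such that, locally uniformly,
\begin{equation}\label{profile}
e^{\lambda\kappa^2t}\,(w_\infty-w(t,x))\to a\,\phi(\kappa|x-\xi|)
\qquad\text{as }t\to\infty .
\end{equation}

\emph{(ii)} Let $G$ be a half-space, and let $p$ be the projection of $y\in G$
on $\partial G$. The solution of \eqref{hjb} satisfies \eqref{profile} with
$\xi=p$. For all large $t$ the only target is $p$, so that
$\tau_\kappa<\infty$, and $b_\kappa^+(t,x)\to-\kappa(x-p)/|x-p|$ for $x\ne p$.
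\end{thm}

Equation \eqref{hjb} belongs to the family $u_t=\Delta u+|\nabla u|^q$.
Fundamental solutions on the line for $q=1$ were studied in \cite{BRV}.
Convergence to a constant is proved in \cite{Gil} on $\R^n$ for $0<q<2$, and in
\cite{BD} for the Neumann problem in bounded convex domains. For $q>1$ the rate
in a bounded domain is governed by the Neumann Laplacian \cite{DS}. For $q=1$
the nonlinear term remains of the same order as the others, and we have to
describe the decaying remainder itself. When $\kappa=0$, the eventual position
of the target is the subject of the hot spots conjecture, which fails for some
convex domains of high dimension \cite{dDP}.

Exponentially slow motion in the interior is known for bubbles in phase
separation models \cite{ABF} and for spikes in reaction--diffusion systems
\cite{IW,CK}. Motion on the boundary along the curvature gradient is known for
droplets \cite{ACF} and spikes \cite{BLZ}. From these works we take the idea of
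reading off the velocity by projection on the translation modes. Our profile,
however, grows exponentially and the nonlinearity is only Lipschitz, so we
replace invariant manifolds by an improvement of flatness, modelled on free
boundary theory (see e.g.\ \cite{DeS}). The global argument uses reflections in
the manner of Jones \cite{Jo} and Pol\'a\v cik \cite{Po}. The additional point
is that reflection inequalities persist even when they hold only approximately.

In \S\ref{s2} we prove the stability of the profile $\phi$. In \S\ref{s3} we
find the law of motion in the interior. In \S\ref{s4} we study the HJB equation
on $\R^n$ and prove Theorem \ref{half}. The collision is treated in
\S\ref{s5}. In \S\ref{s6} we derive the motion on the boundary and complete the
proof of Theorem \ref{main}.

\section{The bang-bang profile and its stability}\label{s2}

\subsection{Scaling and the linearized equation}

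The function $v(t,x)=-\kappa^{-n}w(\kappa^{-2}t,\kappa^{-1}x)$ solves
\begin{equation}\label{eq}
v_t=\tfrac12\Delta v-|\nabla v|\ \text{ in }\Omega=\kappa G,\qquad
\partial_\nu v=0\ \text{ on }\partial\Omega,
\end{equation}
with datum $-\delta_{\kappa y}$. Since the densities $q_b$ are equicontinuous,
$v$ is the limit of the solutions in which the Dirac mass is replaced by an
approximate identity. We also consider \eqref{eq} with other data, always of at
most exponential growth, and with $\Omega=\R^n$. If $v$ is a solution, so is
$c+av$ for $a>0$. Constants $C$ never depend on $\kappa$.

We use the following standard facts freely (see \cite{LSU,Lie}). The difference
of two solutions solves a linear equation with a drift bounded by $1$. Hence we
have the comparison principle, local $C^{1,1/2}$ estimates in $x$ for
differences, and local $C^{2,1/2}$ estimates for solutions. The estimates hold
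up to the boundary, uniformly in $\kappa\ge1$. Put $b=-\nabla v/|\nabla v|$,
with $b=0$ at critical points, and
$\LL=\partial_t-\frac12\Delta-b\cdot\nabla$. Then $\LL v=0$, and
$\LL\partial_ev=0$ for each direction $e$. In particular
\begin{equation}\label{rep}
v(t,x)=\mathbb E\,v(t-s,X_s)
\end{equation}
for a reflecting diffusion $X$ started at $x$ with drift bounded by $1$. By
convexity, the exponential moments of $|X_s-x|$ are bounded independently of
$x$ and $\kappa$.

Write $r=|x|$ and $\omega=x/r$, let $\nabla^\perp$ be the angular part of the
gradient, and let $\B_R=\{r<R\}$. We regard functions of $r$ as functions of
$x$. The function $U=e^{\lambda t}v$ solves
\[
U_t=\F[U]:=\A U-N[U],\qquad\A=\tfrac12\Delta-\partial_r+\lambda,\qquad
N[U]=|\nabla U|-\partial_rU\ge0 .
\]
Let $\psi(x)=xe^{\alpha r}$. Using
$\lambda=\alpha-\alpha^2/2=n\alpha^2/2$, one checks that
\[
\nabla\phi=\alpha^2\psi,\qquad\A\phi=\F[\phi]=0,\qquad\A\psi=0 .
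\]
We also have the elementary inequalities
\begin{equation}\label{N}
N[U]\,|\psi|\le\frac{|\nabla(U-\phi)|^2}{2\alpha^2},\qquad
N[U]\le|\nabla^\perp U|+2(\partial_rU)^- .
\end{equation}
The operator $\A-\lambda$ generates the radial bang-bang process. It is
symmetric with respect to $dm=e^{-2r}dx$. We put
\[
m_2=\int_{\R^n}\psi_1^2\,dm=\frac{|\Sp^{n-1}|\,(n+1)!}{n(2\theta)^{n+2}} .
\]

Let $E=\cosh\gamma r$ and $\|f\|_E=\sup|f|/E$, where $\gamma$ is one of the
numbers
\[
\gamma_1=1+0.9\,\theta,\qquad\gamma_2=0.9 .
\]
Both lie in $(\alpha,2-\alpha)$, so that $\gamma^2/2-\gamma+\lambda<0$. Thus
there are $\mu,C_0,r_0>0$ with
\begin{equation}\label{lyap}
\A E\le-2\mu E+C_0\mathbf 1_{\{r\le r_0\}} .
\end{equation}

\begin{lem}\label{gap}
Let $P_t=e^{t\A}$ on $\R^n$, and let $\Pi$ be the orthogonal projection of
$L^2(m)$ onto the span of $1,\phi,\psi_1,\dots,\psi_n$. Then $\Pi$ extends to a
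bounded operator for $\|\cdot\|_E$ which commutes with $P_t$, and the
corresponding operator norm of $P_t(1-\Pi)$ tends to $0$ as $t\to\infty$.
\end{lem}

\begin{proof}
The map $f\mapsto e^{-r}f$ transforms $\lambda-\A$ into
$\frac12+(-\frac12\Delta-\frac{n-1}{2r})$ on $L^2(\R^n)$. The Coulomb operator
in brackets has essential spectrum $[0,\infty)$ and negative eigenvalues
$-\frac12\big(\frac{n-1}{n-1+2j}\big)^2$, $j\ge0$, of which the first two have
multiplicities $1$ and $n+1$ \cite[Chapter 4]{FLW}. These two eigenspaces
correspond to the range of $\Pi$. So $P_t(1-\Pi)$ decays exponentially in
$L^2(m)$. The assertions about $\Pi$ follow by truncation, as
$\gamma+\alpha<2$.

Let $V=C_0\mathbf 1_{\{r\le r_0\}}$ and $Q_t=e^{t(\A-V)}$. By \eqref{lyap},
$Q_tE\le e^{-2\mu t}E$. If $\|f\|_E\le1$ and $\Pi f=0$, then
\[
P_tf=(1-\Pi)Q_tf+\int_0^tP_{t-s}(1-\Pi)VQ_sf\,ds .
\]
Hence $P_tf$ decays exponentially in $L^2(\B_{r_0+1})$, and therefore uniformly
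on $\B_{r_0}$. The identity $P_tf=Q_tf+\int_0^tQ_{t-s}VP_sf\,ds$ now gives
decay in $\|\cdot\|_E$.
\end{proof}

\subsection{Improvement of flatness}

We say that $f$ is \emph{$\eps$-flat with parameters $(c,a,\xi)$}, where $a>0$
and $\xi\in\bar\Omega$, if
\[
(\phi-\eps E)(\rho)\le\frac{f(x)-c}a\le(\phi+\eps E)(|x-\xi|)
\qquad\text{for }x\in\bar\Omega,\quad0\le\rho\le|x-\xi| .
\]
Since $|\phi|+\phi'+E'\le CE$, changing $c$ and $a$ by at most $\eta a$, and
$\xi$ by at most $\eta$, replaces $\eps\le1$ by $C(\eps+\eta)$ when
$\eta\le\frac12$. The ratio $\phi'/E'$ is log-concave. So for small $\eps$ the
function $\phi-\eps E$ increases up to a radius
\[
\varrho(\eps)\sim(\gamma-\alpha)^{-1}\log(1/\eps)
\]
and then decreases. It is thus enough to check the lower bound at
$\rho=|x-\xi|\wedge\varrho(\eps)$.

Suppose that $f$ is radial, non-decreasing and non-constant on $\R^n$, with
$\|f\|_E<\infty$. Then $P_tf$ is non-decreasing too, because the radial part of
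the bang-bang process is a one-dimensional diffusion. Hence
$v=e^{-\lambda t}P_tf$ solves \eqref{eq}. Moreover $\Pi f=c+a\phi$, and $a>0$
by Chebyshev's correlation inequality. By Lemma \ref{gap},
\begin{equation}\label{radial}
v(t)\text{ is $o(1)$-flat with parameters }(c,ae^{-\lambda t},0)
\text{ as }t\to\infty .
\end{equation}

\begin{lem}\label{improve}
There are $T\ge2$, $\eps_\circ>0$ and $C$ with the following property. Let $v$
solve \eqref{eq}, and let $v(0)$ be $\eps$-flat with parameters $(c,a,\xi)$,
where $\eps\le\eps_\circ$. Assume that either
\[
\mathrm{(I)}\quad\dist(\xi,\partial\Omega)\ge\varrho(\eps e^{-\mu T}),
\qquad\text{or}\qquad
\mathrm{(B)}\quad\xi\in\partial\Omega\ \text{ and }\
\kappa\eps\ge1/\eps_\circ .
\]
Then $v(t)$ is $C\eps$-flat with parameters $(c,ae^{-\lambda t},\xi)$ for
$0\le t\le T$. Furthermore $v(T)$ is $\eps/2$-flat with parameters
$(c',a',\xi')$ such that
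\begin{equation}\label{step}
|c'-c|/a+|a'e^{\lambda T}/a-1|+|\xi'-\xi|\le C\eps ,
\end{equation}
and $\xi'\in\partial\Omega$ in case \emph{(B)}.
\end{lem}

\begin{proof}
We may take $(c,a,\xi)=(0,1,0)$. The number $\eps_\circ$ will be chosen after
$T$. Put $\Gamma(t,r)=e^{-\mu t}E+C_0(e^{\lambda t}-1)/\lambda$, so that
$\Gamma_t-\A\Gamma\ge\mu e^{-\mu t}E$. Convexity gives $\partial_\nu r\ge0$,
and hence
\begin{equation}\label{upper}
U(t,x)\le\phi(r)+\eps\Gamma(t,r)\qquad\text{for all }t\ge0 .
\end{equation}

For a lower bound let $F=\phi-2\eps\Gamma$,
$\varrho_t=\varrho(2\eps e^{-\mu t})$ and
$\underline F(t,r)=F(t,r\wedge\varrho_t)$. This function is $C^{1,1}$ and
non-decreasing in $r$. For $r<\varrho_t$ we have
$\F[\underline F]-\underline F_t\ge2\eps\mu e^{-\mu t}E$. For $r>\varrho_t$ we
have $\underline F_t=F_t(t,\varrho_t)\le\lambda\underline F$, because $F_r=0$
and $F_{rr}\le0$ at $\varrho_t$. In case (I), $\underline F$ is therefore a
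subsolution with zero normal derivative on $[0,T]$.

In case (B) we have $\varrho_t=O(\log\kappa)$. We replace $r$ by
$\tilde r=(|x^*|^2+|x-x^*|^2)^{1/2}$ on $\B_{2\varrho_T}$, where $x^*$ is the
boundary point nearest to $x$. Then $\partial_\nu\tilde r=0$, and
\[
\tilde r=r+O(r^2/\kappa),\qquad|\nabla\tilde r|=1+O(r/\kappa),\qquad
\Delta\tilde r=(n-1)/\tilde r+O(1/\kappa).
\]
This changes $\underline F$ by $O(E(r\wedge\varrho_t)/\kappa)$. It produces an
error $O(E/\kappa)$ in the differential inequality where
$\tilde r<\varrho_t$, and none elsewhere. These errors are absorbed when
$\kappa\eps$ is large. In both cases comparison gives
\begin{equation}\label{lower}
U(t,x)\ge\phi(\rho)-3\eps\Gamma(t,\rho)\qquad\text{for }\rho\le r,\quad t\le T,
\end{equation}
which proves the first assertion.

It suffices to prove the second along a subsequence of any sequence with
$\eps\to0$, and with $\kappa\eps\to\infty$ in case (B). The functions
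$h=(U-\phi)/\eps$ satisfy $|h|\le3\Gamma$ and
\[
h_t=\tfrac12\Delta h-\frac{\nabla U+\nabla\phi}{|\nabla U|+|\nabla\phi|}
\cdot\nabla h+\lambda h .
\]
In case (B), $\partial_\nu h=O(1/(\kappa\eps))$ locally. So a subsequence
converges locally uniformly for $t>0$ to a solution $\bar h$ of
$\bar h_t=\A\bar h$. It is defined on $\R^n$, or on a half-space with the
Neumann condition, in which case we extend it evenly. As
$|\bar h(1)|\le3\Gamma(1,\cdot)$, Lemma \ref{gap} lets us fix $T$ in advance so
that $\|(1-\Pi)\bar h(T)\|_E\le\frac18$ and $3e^{-\mu T}\le\frac18$.

Write $\Pi\bar h(T)=c_1+a_1\phi-\zeta\cdot\nabla\phi$. The coefficients are
bounded in terms of $T$. For $U(T)$ take the parameters
$(\eps c_1,1+\eps a_1,\eps\zeta)$. In case (B) the vector $\zeta$ is tangential,
and we project $\eps\zeta$ onto $\partial\Omega$. The new profile is
$\phi+\eps\Pi\bar h(T)+o(\eps)$ locally uniformly, so the required inequalities
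hold on any fixed ball. Outside a large fixed ball they follow from
\eqref{upper} and \eqref{lower}. Indeed the change of parameters contributes
$O(\eps(1+\phi'))+O(\eps^2E)$, and $1+\phi'=o(E)$ at infinity.
\end{proof}

\begin{lem}\label{target}
Let $v(t)$ be $\eps$-flat with parameters $(c,ae^{-\lambda t},\xi)$ for
$-1\le t\le0$, where $\xi\in\partial\Omega$ or
$\dist(\xi,\partial\Omega)\ge1$. If $\eps$ is small, then $v(0)$ has exactly
one minimum point $s$, and $s\in\partial\Omega$ if and only if
$\xi\in\partial\Omega$. As $\eps\to0$, we have $s-\xi\to0$ and
$\frac{\nabla v}{|\nabla v|}(0,x)-\frac{x-s}{|x-s|}\to0$, uniformly for
$x\ne s$ at bounded distance from $s$.
\end{lem}

\begin{proof}
Normalize as before. By interpolation, $v(0)-\phi\to0$ in $C^2$ on bounded
sets. Since $\nabla^2\phi\ge\alpha^2I$, the function $v(0)$ is strictly convex
on $\bar\Omega\cap\B_1$. By flatness its minimum points tend to $0$. If
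$0\in\partial\Omega$, a minimum point of $v(0)|_{\partial\Omega}$ is a critical
point of $v(0)$ by the Neumann condition, so it is the minimum point on
$\bar\Omega$. In both cases $\nabla v(0,s)=0$, whence
$\nabla v(0,x)=\nabla\phi(x-s)+o(|x-s|)$.
\end{proof}

\section{Slow motion in the interior}\label{s3}

In this section $\gamma=\gamma_1$, the point $y$ is as in Theorem \ref{main},
and $v$ starts from $-\delta_{\kappa y}$. Let $v^\circ$ be the solution on
$\R^n$ starting from $-\delta_0$. It is radial and strictly increasing in $r$
for $t>0$. It satisfies \eqref{radial} with $c=c^\circ:=-1/m(\R^n)$ and some
$a=a^\circ>0$.

\begin{lem}\label{start}
As $\kappa\to\infty$, $v(t,x)-v^\circ(t,x-\kappa y)\to0$ uniformly for
$x\in\bar\Omega$ and bounded $t>0$. Moreover
$\partial_rv^\circ\le(\phi'/\phi)(v^\circ-c^\circ)$ for $r>1/\alpha$ and $t>0$.
\end{lem}

\begin{proof}
Approximate $-\delta_0$ by functions $\Xi_0(\phi)$ of small support, with
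$\Xi_0$ smooth, concave and non-decreasing. The difference in the first
assertion solves a linear equation with zero initial datum. Its normal
derivative tends to zero uniformly, by the Gaussian bounds \cite{Ar} for
$v^\circ$. We conclude by comparison with a small multiple of $e^{Ct}g$, where
$1\le g\le2$, $\partial_\nu g\ge1$ and $\|g\|_{C^2}\le C$.

For the approximating solutions on $\R^n$, the bounded function
$f=e^{\lambda t}\partial_rv^\circ/\phi'$ solves
$f_t=\frac12f_{rr}+(\frac{n+1}{2r}-\theta)f_r$. This is the equation of a
radial bang-bang process in $\R^{n+2}$, so $f$ stays non-increasing. Thus
$v^\circ(t)=\Xi_t(\phi)$ with $\Xi_t$ concave. The $m$-mean of $v^\circ$ is
conserved and that of $\phi$ is zero. By Jensen's inequality $\Xi_t(0)$ is at
least the mean of $v^\circ$, which tends to $c^\circ$. Now use
$\phi\,\Xi_t'(\phi)\le\Xi_t(\phi)-\Xi_t(0)$.
\end{proof}

Fix a small $\eps_*>0$ and a large $D$. By Lemma \ref{start} there is $t_0$
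such that, for all large $\kappa$, $v(t_0)$ is $\eps_*$-flat with parameters
$(c_0,a_0,\xi_0)=(c^\circ,a^\circ e^{-\lambda t_0},\kappa y)$. Put
$t_j=t_0+jT$. Since $\gamma-\alpha=1.9\,\theta$, repeated use of Lemma
\ref{improve}(I) shows that $v(t_j)$ is $\eps_j$-flat with parameters
$(c_j,a_j,\xi_j)$, where
\[
\eps_j=\max\{2^{-j}\eps_*,\,e^{-1.8\theta d_j}\},\qquad
d_j=\dist(\xi_j,\partial\Omega).
\]
The construction continues as long as $d_j\ge D-2$. Let $j_1$ be the first
index with $d_j\le D$.

\begin{lem}\label{law}
Let $e^{\theta d_0}\le j\le j_1$ and $d=d_j\le d_0+1$. Put
$M=\lceil e^{\theta d/2}\rceil$ and
$R(\omega)=\sup\{r:\xi_{j+M}+r\omega\in\Omega\}$. Then
\[
\frac{\xi_{j+M}-\xi_j}{MT}=\frac{n-1}{2nm_2}\,d^{n+1}\int_{\Sp^{n-1}}
(\omega+o(1))\,e^{-2\theta R(\omega)}\,d\omega ,
\]
where $o(1)\to0$ as $d\to\infty$, uniformly in $\kappa$, $j$ and $\omega$.
\end{lem}

\begin{proof}
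\emph{Step 1: freezing the parameters.} Let $\eps=e^{-1.8\theta d}$ and $S=MT$.
By \eqref{step} and induction, $\eps_i\le C\eps$ and
$|\xi_i-\xi_j|\le CM\eps$ for $|i-j|\le M$. Move the origin to
$(t_{j+M},\xi_{j+M})$, and replace $d$ by $d_{j+M}=d+o(1)$. Let
$U=e^{\lambda t}(v-c_{j+M})/a_{j+M}$ and $h=U-\phi$. Since the $a_i$ decrease
geometrically, \eqref{step} shows that $U(t)$ is $\eps'$-flat with parameters
$(0,1,0)$ for $-2S\le t\le0$, where $\eps'=Ce^{-1.3\theta d}$.

Put $\eta=e^{-1.1\theta d}$. Then $U\le(1+\eta)\phi$ for $r=d/10$, and
$U\ge(1-\eta)\phi(d/10)$ for $r\ge d/10$. By \eqref{lyap} and comparison,
\begin{equation}\label{crude}
0<U\le(1+\eta)\phi+e^{-\mu(t+2S)}E\qquad\text{for }r\ge d/10 .
\end{equation}

\emph{Step 2: the boundary layer.} Let $\ell=\sqrt d$. By convexity
$x\cdot\nu\ge d$ on $\partial\Omega$, and the curvatures of $\partial\Omega$
are $O(1/d)$. So where $R\le d+4\ell$ we have
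\[
|\nu-\omega|=O(d^{-1/4}),\qquad|\nabla_\omega R|=O(d^{3/4}),\qquad
|\nabla_\omega^2R|=O(d).
\]
Choose $\chi$ with $\chi(u)=u$ for $u\le d+3\ell$, constant for
$u\ge d+4\ell$, and with $0\le\chi'\le1$ and $|\chi''|\le C/\ell$. Define the
depth $\delta(x)=\chi(R(\omega))-r$. On
$\Omega'=\bar\Omega\cap\{d/10\le r\le d+3\ell\}$ it is non-negative, vanishes
on $\partial\Omega$, and satisfies $\partial_r\delta=-1$,
$\nabla^\perp\delta=O(d^{-1/4})$ and $\nabla^2\delta=O(1/d)$.

For fixed $\sigma>0$, $\sigma\ne2\theta$, let
\[
V=\phi\,(1-Ae^{-\sigma\delta}),\qquad
A=\frac\alpha{\alpha+\sigma}+\operatorname{sgn}(2\theta-\sigma)\,d^{-1/8}.
\]
Direct computation on $\Omega'$, with the second inequality of \eqref{N},
gives
\[
\A V=A\big(\tfrac12\sigma(2\theta-\sigma)+o(1)\big)\phi e^{-\sigma\delta},
\qquad N[V]=o(1)\,\phi e^{-\sigma\delta},\qquad
|\nabla\log V|\le\alpha+o(1),
\]
and $\partial_\nu V=\phi\,(\alpha-A(\alpha+\sigma)+O(d^{-1/4}))$ on
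$\partial\Omega$. Thus $V$ is a subsolution of the nonlinear Neumann problem if
$\sigma<2\theta$, and a supersolution of the linear one if $\sigma>2\theta$.

Let $\sigma>2\theta$. As $U_t\le\A U$, comparison on $\Omega'$ gives
\begin{equation}\label{up2}
U\le(1+2\eta)V+\Big(e^{-\mu(t+2S)}
+2\frac{\phi(d+3\ell)}{E(d+3\ell)}\Big)E ,
\end{equation}
where \eqref{crude} is used on the outer sphere.

Let $\sigma<2\theta$. Then $\beta=1+\sigma/\alpha<n$. Put
$\Psi(u)=u-u^\beta/\beta$ for $0\le u\le1$ and $\Psi(u)=1-1/\beta$ for
$u\ge1$. Let $Z=\Theta\Psi(V/\Theta)$, where $\Theta(t)$ starts from
$\Theta(-2S)=1$, grows at a small fixed exponential rate, and stops at
$\phi(d+2\ell)$. This takes a time $O(d)$. Near $r=d+3\ell$ we have $V>\Theta$,
so $Z$ extends to larger $r$ as a function of $t$ alone. Where $V<\Theta$,
\[
\F[Z]-Z_t\ge\frac{\beta-1}\beta\,\frac{V^\beta}{\Theta^{\beta-1}}
\Big(\lambda-\frac\beta2|\nabla\log V|^2-\frac{\Theta'}\Theta\Big)\ge0,
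\]
because $\lambda=n\alpha^2/2$. Elsewhere
$\F[Z]-Z_t=(\lambda-\Theta'/\Theta)Z\ge0$. Hence $U\ge(1-\eta)Z$ for
$r\ge d/10$.

Now restrict to $t\ge-3S/2$ and $d/10\le r\le d+3\ell/2$. The last bound with
$\sigma=3\theta/2$, together with \eqref{crude}, gives
\begin{equation}\label{layer1}
|h|\le C\phi\,\big(e^{-\frac32\theta\delta}
+e^{-\frac32\theta(d+2\ell-r)}+\eta\big).
\end{equation}
Letting $\sigma\to2\theta$ in that bound and in \eqref{up2}, and noting that
$\alpha/(\alpha+2\theta)=1/n$, we obtain uniformly
\begin{equation}\label{layer2}
h=-\phi\,\big(\tfrac1ne^{-2\theta\delta}+o(1)\big).
\end{equation}

\emph{Step 3: the nonlinear term.} Let
$\mathcal B=d^{n+1}\int e^{-2\theta R}d\omega$. Since $\Omega$ lies in a
half-space whose boundary is at distance $d$, we have
$\mathcal B\ge e^{-2\theta d}$ for large $d$. We claim that
\begin{equation}\label{small}
\int_\Omega N[U]\,|\psi|\,dm=o(\mathcal B)\qquad\text{for }-S\le t\le0 .
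\end{equation}
On $r\le d/5$ we have $|\nabla h|\le C\eps'E$, and by \eqref{N} the
contribution is $O(e^{-2.2\theta d})$. On $r\ge d+\ell$ we use
$N\le2|\nabla U|$, \eqref{crude} and the local estimates. The contribution is
$O(d^{n+1}e^{-2\theta(d+\ell)}+e^{-\mu S})$.

In the remaining region $|\nabla h|$ also obeys \eqref{layer1}. Integrating
along rays and using \eqref{N}, we find that the part where $\delta\ge K$
contributes at most $(Ce^{-\theta K}+o(1))\mathcal B$. Where $\delta\le K$,
interpolation with the bound $|\nabla^2U|\le C\phi$ allows us to differentiate
\eqref{layer2} once. This gives $N[U]=o(\phi)$, so that this part contributes
$o(\mathcal B)$ for fixed $K$. Letting $K\to\infty$ proves \eqref{small}.

\emph{Step 4: projection.} Let $I(t)=\int_\Omega h\psi\,dm$. Since $\A\psi=0$,
Green's formula gives
\[
I'(t)=\frac12\int_{\partial\Omega}(\psi\,\partial_\nu h-h\,\partial_\nu\psi)
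e^{-2r}dS-\int_\Omega N[U]\psi\,dm .
\]
The part of $\partial\Omega$ with $r\ge d+\ell$ contributes $o(\mathcal B)$, by
\eqref{crude} and the area bound $|\partial\Omega\cap\B_r|\le Cr^{n-1}$. On the
rest, $\partial_\nu h=-\partial_\nu\phi=-(\alpha+o(1))\phi$ and
$\partial_\nu\psi=\alpha\psi+o(|\psi|)$, while $h=-(\frac1n+o(1))\phi$.
Therefore
\[
I'(t)=-\frac{\alpha^2(n-1)}{2n}\,d^{n+1}\int\omega\,e^{-2\theta R}d\omega
+o(\mathcal B).
\]
On the other hand $I(0)=O(\eps)$, and $U(-S)$ is $C\eps$-flat with parameters
$(O(\eps),1+O(\eps'),\xi_j-\xi_{j+M})$. Expand this profile to first order and
extend the integral to $\R^n$. The errors are $O(\eps'^2)$ and
$O(\eps'd^Ce^{-2\theta d})$, and both are $O(\eps)$. We get
$I(-S)=\alpha^2m_2(\xi_{j+M}-\xi_j)+O(\eps)$. As $\eps/S=o(\mathcal B)$, the
lemma follows.
\end{proof}

\begin{cor}\label{arrival}
If $D$ is large, then $j_1<\infty$ for large $\kappa$. As $\kappa\to\infty$ we
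have $\xi_{j_1}/\kappa\to p$ and
\[
t_{j_1}=(1+O(\eps_*)+o(1))\,A_n\sqrt J\,d_0^{-\frac{n+3}2}e^{2\theta d_0}.
\]
If $t_j/t_{j_1}\to u\in(0,1)$, then
$\xi_j-\kappa y=\frac1{2\theta}\log\frac1{1-u}\,\nu(p)+O(\eps_*)+o(1)$.
Finally, for $e^{\theta d_0}\le j\le j_1$ and with $C$ depending on $D$,
\begin{equation}\label{past}
C^{-1}\log(2+j_1-j)\le d_j\le C\log(2+j_1-j),\qquad
|\xi_j-\xi_{j_1}|\le Cd_j .
\end{equation}
\end{cor}

\begin{proof}
Up to the index $\lceil e^{\theta d_0}\rceil$ the centre moves by
$O(\eps_*)+o(1)$, by \eqref{step}. From there on we apply Lemma \ref{law} to
consecutive blocks of indices. Within a block the centre moves by
$O(e^{-1.3\theta d})$.

In a neighbourhood of the segment $[y,p]$ the nearest boundary point $x^*$ is a
smooth function of $x$. The quantity $J(x)$, defined like $J=J(y)$, is bounded
below there. If $x=\xi_{j+M}/\kappa$ lies in this neighbourhood, then $R/d$ has
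a unique minimum at $\nu(x^*)$, which is uniformly non-degenerate, with Hessian
determinant $J(x)$. By Laplace's method the mean velocity over the block is
\[
\frac{d^{\frac{n+3}2}e^{-2\theta d}}{2\theta A_n\sqrt{J(x)}}\,
\big(\nu(x^*)+o(1)\big)\qquad\text{as }d\to\infty .
\]
So, for large $D$, the distance decreases from block to block at this rate, up
to a factor $1+o(1)$. The map $x\mapsto x^*$ is constant along normals. Hence
$x^*$ moves by $o(1)$ in total as $\kappa\to\infty$, and the centre never
leaves the neighbourhood. The assertions follow by summing the durations of the
blocks, the sum being dominated by distances $d_0-O(1)$.
\end{proof}

\section{The HJB equation on the whole space}\label{s4}

In this section $\Omega=\R^n$. For a unit vector $e$ and $k\in\R$ let
$\Sigma_{e,k}=\{x\cdot e>k\}$, let $x^{e,k}$ be the mirror image of $x$ in
$\partial\Sigma_{e,k}$, and put
\[
W_{e,k}(t,x)=v(t,x)-v(t,x^{e,k}).
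\]
The reflected function also solves \eqref{eq}, and $|b|\le1$. Hence
$\LL W_{e,k}\ge0$.

The next lemma says that a small negative part of such a function cannot
overtake its positive part. The reason is that the Coulomb term $(n-1)/(2r)$
makes solutions decay more slowly at radius $R$ than at much larger radii.

\begin{lem}\label{persist}
There are $R_*$ and $C_*$, and for each $\sigma\in(0,1]$ a number
$c_\sigma>0$, with the following property. Let $R\ge R_*$, $|k|\le R/2$,
$\Sigma=\Sigma_{e,k}$ and $1\le S\le\infty$. Suppose that $|b|\le1$ and
\begin{equation}\label{inward}
1+b\cdot\omega\le r^{-3/2}\qquad\text{for }r\ge R,\quad1\le t<S .
\end{equation}
Let $W$ have at most exponential growth, with $\LL W\ge0$ in $\Sigma$ and $W=0$
on $\partial\Sigma$. Assume that $W(0)\ge\mathbf 1_{\B}-\eps\cosh r$, where
$\B\subset\Sigma\cap\B_R$ is a ball of radius $\sigma$ and
$\eps\le c_\sigma e^{-C_*R^2}$. Put
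\[
\lambda_1=\tfrac12-\tfrac1{7R},\qquad\lambda_2=\tfrac12-\tfrac1{14R},\qquad
\delta(x)=1\wedge(x\cdot e-k).
\]
Then, for $1\le t<S+1$,
\[
W\ge c_\sigma e^{-C_*R^2}e^{-\lambda_1t}\delta\ \text{ on }\Sigma\cap\B_R,
\qquad W\ge-e^{-\lambda_2t}\cosh r\ \text{ on }\Sigma .
\]
\end{lem}

\begin{proof}
Let $K_{s,t}$ be the evolution operator of $\LL$ in $\Sigma$ with zero boundary
values, and let $R'=14nR$. Then $W\ge W_1-W_2$, where
$W_1=K_{0,t}\mathbf 1_\B$ and $W_2=\eps K_{0,t}\cosh r$. For every ball
$\B'\subset\Sigma\cap\B_{R'}$ of radius $\sigma$,
\begin{equation}\label{kernel}
K_{s,t}\mathbf 1_{\B'}\ge c'_\sigma e^{-CR^2}\delta\quad\text{on }
\Sigma\cap\B_{R'},\qquad1\le t-s\le2 .
\end{equation}
To see this, compare the normal component of the diffusion with a Brownian
motion with drift $-1$. With probability at least $\delta/C$ the diffusion gets
to distance at least $1$ from $\partial\Sigma$ by time $1/2$, without being
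killed and with bounded displacement. From there we use the Brownian kernel and
the inequality $\mathbb P^b(\cdot)\ge e^{-2}\,\mathbb P^0(\cdot)^2$, which
follows from the Cameron--Martin formula and the Cauchy--Schwarz inequality.

Let $\zeta$ be the first Dirichlet eigenfunction of the ball $2Re+\B_R$, with
maximum $1$, extended by zero. Put $f=e^r\zeta^2$. On this ball $r\le3R$, and
$|b+\omega|^2\le2R^{-3/2}$ by \eqref{inward}. Thus for $1\le t<S$,
\begin{align*}
e^{-r}(\tfrac12\Delta+b\cdot\nabla)f
&=|\nabla\zeta|^2+2\zeta(b+\omega)\cdot\nabla\zeta+\zeta\Delta\zeta
+\Big(\frac12+b\cdot\omega+\frac{n-1}{2r}\Big)\zeta^2\\
&\ge\Big(-2R^{-3/2}-CR^{-2}-\frac12+\frac1{6R}\Big)\zeta^2
\ge-\lambda_1\zeta^2 .
\end{align*}
So $e^{-\lambda_1t}f$ is a subsolution. Using \eqref{kernel} on the first and
last unit time intervals (or just once, if $t\le2$), we get
\begin{equation}\label{W1}
W_1\ge c'_\sigma e^{-CR^2}e^{-\lambda_1t}\delta\quad\text{on }
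\Sigma\cap\B_{R'},\qquad1\le t<S+1 .
\end{equation}

Next let $V=(n+2)\mathbf 1_{\B_{R'}}\mathbf 1_{\{t\ge1\}}$, and let $Y$ solve
$\LL Y=-VY$ with the initial and boundary values of $W_2$. The ratio
$(\frac12\Delta+b\cdot\nabla)\cosh r/\cosh r$ never exceeds $n/2+1$. For
$r\ge R'$ and $1\le t<S$ it is at most $-\frac12+n/r\le-\lambda_2$. Hence
$Y\le C\eps e^{-\lambda_2t}\cosh r$ for $t<S+1$. The boundary gradient estimate
and \eqref{W1} give
\[
Y\le\eps(c'_\sigma)^{-1}e^{CR^2}e^{-t/(14R)}\,W_1\quad\text{on }
\Sigma\cap\B_{R'},\qquad1\le t<S+1 .
\]
Now $W_2(t)=Y(t)+\int_1^tK_{s,t}(VY(s))\,ds$ and $K_{s,t}W_1(s)=W_1(t)$. For
suitable $C_*$ and $c_\sigma$ we conclude that $W_2\le Y+\frac14W_1$ on
$\Sigma$, and that $Y\le\frac14W_1$ on $\Sigma\cap\B_{R'}$. Both assertions
follow.
\end{proof}

\begin{prop}\label{global}
Let $v$ solve \eqref{eq} on $\R^n$ with a continuous datum $v_0$ such that
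$|v_0|\le Ce^{0.7r}$ and $\liminf_{r\to\infty}v_0>\inf v_0$. Suppose that, for
all sufficiently large $k$ and all $e$,
\begin{equation}\label{approx}
W_{e,k}(0,x)\ge-\exp(-k^{10})\cosh r\qquad\text{on }\Sigma_{e,k}.
\end{equation}
Then there are $c$, $a>0$ and $\xi$ such that $v(t)$ is $o(1)$-flat with
parameters $(c,ae^{-\lambda t},\xi)$ as $t\to\infty$, for both values of
$\gamma$.
\end{prop}

\begin{proof}
\emph{Step 1: far away the drift points inwards.} For large $k$, the function
$W_{e,k}(0)$ exceeds a fixed positive constant on the mirror image of a fixed
small ball around a minimum point of $v_0$. So there is $K$ such that, for all
$k\ge K$, a fixed multiple of $W_{e,k}$ satisfies the initial condition of
Lemma \ref{persist} with $R=k^4$.

Suppose that \eqref{inward} holds with $R=K^4$ for some $S$. For $S=1$ this is
vacuous. The lemma then gives $\partial_ev=\frac12\partial_eW_{e,k}>0$ on
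$\partial\Sigma_{e,k}\cap\{r\le k^4\}$, for all $k\ge K$ and $1\le t<S+1$. Thus
at a point with $r\ge K^4$ we have $\partial_ev>0$ whenever
$e\cdot\omega\ge r^{-3/4}$. The angle between $\nabla v$ and $\omega$ is
therefore at most $\arcsin r^{-3/4}$, which gives \eqref{inward} with $S+1$ in
place of $S$. By induction \eqref{inward} holds with $R=K^4$ and $S=\infty$.

From now on $\lambda_1$ and $\lambda_2$ refer to $R=K^4$. Call $(e,k)$
\emph{good} if, for some $C$, we have $W_{e,k}\ge-Ce^{-\lambda_2t}\cosh r$ on
$\Sigma_{e,k}$ for all large $t$. Every pair with $k\ge K$ is good.

\emph{Step 2: a non-constant limit.} Choose $\gamma'\in(0.7,1)$ with
$\gamma'-\gamma'^2/2>\lambda_2$, and let
$\Lambda(t)=\sup|\nabla v(t)|/\cosh\gamma'r$. By Step 1,
$\Lambda(t)\ge e^{-\lambda_1t}/C$ for $t\ge1$. By \eqref{inward},
$(\frac12\Delta+b\cdot\nabla+\lambda_2)\cosh\gamma'r\le C$. Since
$\LL\partial_ev=0$, it follows that
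\[
|\nabla v(t+s)|\le\Lambda(t)\,(e^{-\lambda_2s}\cosh\gamma'r+C)
\qquad\text{for }t\ge1,\ s\ge0 .
\]
Fix $s$ with $e^{(\lambda_1-\lambda_2)s}\le\frac14$. The lower bound on
$\Lambda$ provides times $u_j\to\infty$ with
$\Lambda(u_j-s)\le2e^{\lambda_1s}\Lambda(u_j)$. Then
$|\nabla v(u_j)|\le\Lambda(u_j)(\frac12\cosh\gamma'r+C)$, so the supremum
defining $\Lambda(u_j)$ is attained in a fixed ball. A subsequence of
$(v(u_j)-v(u_j,0))/\Lambda(u_j)$ therefore converges to a non-constant function
$\tilde v$. The convergence holds in $C^1_{\rm loc}$ and, as $\gamma'<1$, in
the norm $\sup|\cdot|/\cosh r$. Since $\lambda_1<\lambda_2$, the reflected
differences of $\tilde v$ satisfy $\tilde W_{e,k}\ge0$ on $\Sigma_{e,k}$ for
every good pair.

\emph{Step 3: the limit is radial.} If $|x|\ge|x'|+2K$, the hyperplane
bisecting $[x,x']$ is at distance at least $K$ from the origin, so
$\tilde v(x)\ge\tilde v(x')$. Hence some set $O=\{\tilde v<\text{const}\}$ is
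non-empty and bounded. Let $\xi^*$ be its barycentre.

For given $e$, let $k^*$ be the infimum of those $k$ for which $(e,k')$ is good
for all $k'\ge k$. It is finite, since otherwise $\tilde v$ would be monotone
in the direction $e$. We have $\tilde W_{e,k^*}\ge0$ on $\Sigma_{e,k^*}$.
Suppose that $\tilde W_{e,k^*}\ge2\eta>0$ on some ball $\B$. Then
\[
W_{e,k}(u_j)/\Lambda(u_j)\ge\eta\mathbf 1_\B-o(1)\cosh r\quad\text{on }
\Sigma_{e,k},\qquad\text{as }j\to\infty,\ k\to k^* .
\]
Apply Lemma \ref{persist} from time $u_j$, with a large fixed $R\ge K^4$. It
shows that $(e,k)$ is good for all $k$ near $k^*$, which contradicts the
definition of $k^*$. So $\tilde v$ is symmetric about
$\partial\Sigma_{e,k^*}$, and $k^*=\xi^*\cdot e$. Also
$\partial_e\tilde v\ge0$ on $\Sigma_{e,k^*}$. As $e$ is arbitrary, $\tilde v$
is a non-decreasing function of $|x-\xi^*|$.

\emph{Step 4: convergence.} Let $\gamma=\gamma_1$ and let $\eps$ be small. By
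\eqref{radial} the solution starting from $\tilde v$ is $\eps$-flat at some
time $u$. After normalization $v(u_j+u)$ converges to this function in
$\|\cdot\|_E$, and by Step 1 it increases along rays outside $\B_{K^4}$. Hence
$v(u_j+u)$ is $2\eps$-flat for large $j$. Now iterate Lemma \ref{improve}(I).
The flatness decays geometrically, and \eqref{step} gives the assertion for
$\gamma_1$.

Let $\gamma=\gamma_2$, and normalize so that $(c,a,\xi)=(0,1,0)$. For given
$\eps$, the lower bound concerns only $\rho\le\varrho(\eps)$, and so follows
from the previous case. The bound $U\le\phi+\frac\eps2E$ holds on $\B_{r_0}$
for large $t$. Outside this ball we compare with
$\phi+(\frac\eps2+Ce^{-\mu t})E$, which is possible since $0.7<\gamma_2$.
\end{proof}

\subsection*{Proof of Theorem \ref{half}}

In (i) the rescaled datum satisfies $W_{e,k}(0)\ge0$ as soon as $\Sigma_{e,k}$
misses its support, so Proposition \ref{global} applies. In (ii) take $p=0$ and
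extend $v$ evenly to $\R^n$. It is a limit of solutions with non-positive data
supported in a fixed ball. By comparison, $W_{e,k}(t)\ge0$ for all large $k$
and all $t>0$. As $v(1)$ is negative and vanishes at infinity, Proposition
\ref{global} applies from time $1$. By Lemma \ref{target} the minimum point is
unique for large $t$. The solution is invariant under $x\mapsto-x$, so this
point and $\xi$ both equal $0$. The convergence of the drift also follows from
Lemma \ref{target}.\qed

\section{The phase transition}\label{s5}

We return to the setting of \S\ref{s3}. Put $\bar c=c_{j_1}$ and
$\bar\eps=\max_{j\le j_1}\eps_j$. For $t_j\le t<t_{j+1}$ let
$a(t)=a_je^{-\lambda(t-t_j)}$ and $\xi(t)=\xi_j$. By \eqref{step},
$|c_j-\bar c|\le C\bar\eps a_j$. So $v(t)$ is $C\bar\eps$-flat with parameters
$(\bar c,a(t),\xi(t))$ for $t_0\le t\le t_{j_1}$. Let
$\alpha_1=1.05\,\alpha\le0.7$, and fix $R_1$ such that $\phi\ge2$ and
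$\phi'<\alpha_1\phi$ for $r\ge R_1$. We assume that $\eps_*$ and $1/D$, and
hence $\bar\eps$, are sufficiently small.

\begin{lem}\label{grad}
For large $\kappa$ and $t_0\le t\le t_{j_1}$ we have $v-\bar c\ge-2a(t)$ on
$\bar\Omega$, and
\[
v-\bar c\ge a(t),\qquad|\nabla v|\le\alpha_1(v-\bar c)\qquad
\text{for }|x-\xi(t)|\ge R_1 .
\]
\end{lem}

\begin{proof}
The lower bounds follow from flatness. Set $\xi(t)=\kappa y$ for $t<t_0$. We
first check the gradient bound on the annulus $R_1\le|x-\xi(t)|\le R_1+1$ for
all $0<t\le t_{j_1}$. For $t\ge t_0+1$ it follows from flatness and the local
estimates. For $t\le t_0+1$ we have $v^\circ-c^\circ\ge a_0/C$ on the annulus,
with $C$ independent of $\eps_*$, and $|\bar c-c^\circ|\le C\bar\eps a_0$. So
it follows from Lemma \ref{start} and the local estimates.

Outside the annulus the bound holds at $t=0$, since $\bar c<0$. The function
$|\nabla v|-\alpha_1(v-\bar c)$ is the supremum over $e$ of the functions
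$\partial_ev-\alpha_1(v-\bar c)$, all annihilated by $\LL$. By convexity
$\partial_\nu|\nabla v|^2\le0$ on $\partial\Omega$. We conclude by the maximum
principle, applied successively on the time intervals where $\xi(t)$ is
constant.
\end{proof}

\begin{lem}\label{capture}
For every $\eps>0$ there is $S$ such that, for all large $\kappa$, there is
$t\in[t_{j_1},t_{j_1}+S]$ at which $v(t)$ is $\eps$-flat for $\gamma=\gamma_2$,
with a centre on $\partial\Omega$ within distance $S$ of $\xi_{j_1}$.
\end{lem}

\begin{proof}
It suffices to find $S$ for a subsequence of any sequence $\kappa\to\infty$.
Take $t_{j_1}$ as the origin of time, and the boundary point nearest to
$\xi_{j_1}$ as the origin of space. Normalize so that $\bar c=0$ and $a(0)=1$.
By \eqref{past}, $|\xi(t)|+R_1\le\rho(t):=C\log(2+|t|)$ on any bounded interval
of negative times, once $\kappa$ is large. Integrating the gradient bound of
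Lemma \ref{grad} along segments gives
\begin{equation}\label{growth}
|v(t,x)|\le Ca(t)e^{\alpha_1(r+\rho(t))}
\end{equation}
at these times. For $t\ge0$, \eqref{rep} gives $|v|\le C(t)e^{\alpha_1r}$.

Along a subsequence $v$ converges locally uniformly to a solution on a
half-space, defined for all $t\in\R$, and $a(t)$ converges too. Let $\hat v$ be
the even extension of the limit to $\R^n$. For $t\le0$ it satisfies
\eqref{growth} and $\hat v\ge-2a(t)$. Where $r\ge\rho(t)$ it satisfies
$\hat v\ge a(t)$ and $|\nabla\hat v|\le\alpha_1\hat v$. By \eqref{step} and
\eqref{past},
\[
\log a(t)=(\lambda+o(1))|t|\qquad\text{as }t\to-\infty .
\]

We verify \eqref{approx} for $\hat v(0)$. Let $k$ be large and $u=k^{11}$, so
that $\rho(-u)\le k$. For each fixed small $\eta>0$,
\begin{equation}\label{twosided}
|\hat v(-u,x)|\le Ce^{(\lambda+\eta)u+\alpha_1r}\ \text{ on }\R^n,\qquad
\hat v(-u,x)\ge C^{-1}e^{(\lambda-\eta)(u+r)}\ \text{ for }r\ge k .
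\end{equation}
The first bound follows from \eqref{growth}. The second follows from
$\hat v\ge a(-u)$ if $r\le\eta u$. If $r>\eta u$, use \eqref{rep} with
$s=(1-\eta)r$. Since $|X_s|\ge\eta r-|B_s|$, the event $|X_s|\le\rho(-u-s)$ has
probability at most $1/6$. Hence $\hat v(-u,x)\ge\frac12a(-u-s)$, which is
enough because $\lambda<\frac12$.

On $\Sigma_{e,k}$ we have $|x^{e,k}|\le r$. Also
$\frac74\lambda\ge\frac76\alpha>\alpha_1$. So \eqref{twosided} gives
\[
-W_{e,k}(-u)\le Ce^{(3\eta-\frac34\lambda)u}\,\hat v(-u)^{7/4}
\qquad\text{on }\Sigma_{e,k}.
\]
On $[-u,0]\times\Sigma_{e,k}$ the gradient bound yields
$\LL(\hat v^{7/4})\ge-\frac{21}{32}\alpha_1^2\,\hat v^{7/4}$, and
$\frac{21}{32}\alpha_1^2<\frac34\alpha^2\le\frac34\lambda$. For small $\eta$,
comparison gives $-W_{e,k}(0)\le Ce^{-u/C}e^{7\alpha_1r/4}$. We also have
$-W_{e,k}(0)\le Ce^{\alpha_1r}$. Since $\frac{11}8\alpha_1<1$, the geometric
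mean of these two bounds proves \eqref{approx}.

Proposition \ref{global} now applies to $\hat v$ and provides $(c,a,\xi)$. By
evenness $\xi$ lies on the boundary of the half-space. The bound \eqref{upper},
which holds for all positive times, shows that $c\le C\bar\eps\le\frac14$.
Choose $S$ so large that $\hat v(S)$ is $\eps/2$-flat with parameters
$(c,ae^{-\lambda S},\xi)$, and that
$c+ae^{-\lambda S}\max(\phi-\eps E)\le\frac12$.

For $v(S)$ use the same $c$ and amplitude, and a centre on $\partial\Omega$
tending to $\xi$. The inequalities of $\eps$-flatness hold on any fixed ball
for large $\kappa$. Outside a large fixed ball the upper one holds because
$v(S)\le Ce^{\alpha_1r}$ and $\alpha_1<\gamma_2$. The lower one holds there
because $v(0)\ge1-3\cdot\mathbf 1_{\{r\le\rho(0)\}}$, so that
$v(S)\ge\frac12$ by \eqref{rep}. Finally we enlarge $S$ so that it also bounds
the distance between the centres.
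\end{proof}

\section{Motion along the boundary}\label{s6}

Now let $\gamma=\gamma_2$. Apply Lemma \ref{capture} with a small $\eps$, and
number the times $t_j$ afresh, starting at the time which it provides. By Lemma
\ref{improve}(B), for every $j\ge0$ the function $v(t_j)$ is
$\max\{2^{-j}\eps,(\eps_\circ\kappa)^{-1}\}$-flat with parameters
$(c_j,a_j,\xi_j)$, where $\xi_j\in\partial\Omega$.

\begin{lem}\label{slide}
There are $\zeta_j\in\partial\Omega$ with $|\zeta_j-\xi_j|\le C/\kappa$ such
that, uniformly in $j\ge\sqrt\kappa$ as $\kappa\to\infty$,
\[
\zeta_{j+1}-\zeta_j=T\kappa^{-2}\big(A_n'\nabla_{\partial G}H(\zeta_j/\kappa)
+o(1)\big).
\]
\end{lem}

\begin{proof}
For $\zeta\in\partial\Omega$ let $I(f,\zeta)$ be the component of
$\int_\Omega f(x)\psi(x-\zeta)e^{-2|x-\zeta|}dx$ tangent to $\partial\Omega$ at
$\zeta$. The region $|x-\zeta|\ge\sqrt\kappa$ is negligible in all integrals
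below. In coordinates $(x',x_n)$ centred at $\zeta$, the rest of $\Omega$ is
given by
\[
x_n>g(x')=\kappa^{-1}g_2(x')+\kappa^{-2}g_3(x')+O(\kappa^{-3}|x'|^4).
\]
Here $g_i$ is a homogeneous polynomial of degree $i$, and
$\nabla\Delta g_3=\nabla_{\partial G}H(\zeta/\kappa)$. Since $g_2$ is even,
\begin{equation}\label{parity}
I(1,\zeta)=O(\kappa^{-2}),\qquad I(\phi(\cdot-\zeta),\zeta)=O(\kappa^{-2}).
\end{equation}
Suppose that $f$ is $C/\kappa$-flat with parameters $(0,1,\xi)$. Integration by
parts in the limiting half-space shows that the derivative of $I(f,\cdot)$ is
$\frac12\alpha^2m_2\,\mathrm{Id}+o(1)$ at distance $o(1)$ from $\xi$. So we can
choose $\zeta_j=\xi_j+O(1/\kappa)$ with $I(v(t_j)-c_j,\zeta_j)=0$.

Move the origin to $(t_j,\zeta_j)$, and let $U=e^{\lambda t}(v-c_j)/a_j$. Then
$I(U(0),0)=0$, and $I(U(T),\zeta_{j+1})=O(\kappa^{-3})$ by \eqref{step} and
\eqref{parity}. Hence
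\begin{equation}\label{shift}
\big(\tfrac12\alpha^2m_2+o(1)\big)(\zeta_{j+1}-\zeta_j)
=-I(U(T),0)+O(\kappa^{-3}).
\end{equation}

Consider any sequence $\kappa\to\infty$, $j\ge\sqrt\kappa$. On each bounded
interval of times $t\le T$, the function $\kappa(U-\phi)$ and its gradient are
eventually bounded by $C(1+|t|)E$. A subsequence converges in $C^1_{\rm loc}$
to a solution $h$ of $h_t=\A h$ in $\{x_n>0\}$, $t\le T$. Its Neumann datum is
$-\alpha^2e^{\alpha r}g_2(x')$, which is even in $x'$. So the part of $h$ which
is odd in $x'$ extends evenly in $x_n$ to a solution on $\R^n$. The decay in
Lemma \ref{gap} is exponential, by the semigroup property. Applying it from
remote past times, we see that this odd part is a fixed linear combination of
$\psi_1,\dots,\psi_{n-1}$. It vanishes, by \eqref{parity} and $I(U(0),0)=0$.
Thus $h$ is even in $x'$.

With $\psi'=x'e^{\alpha r}$, Green's formula gives
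\[
\frac d{dt}I(U,0)=-\frac12\int_{\partial\Omega}U\,\partial_\nu\psi'\,
e^{-2r}dS-\int_\Omega N[U]\psi'\,dm .
\]
Pointwise, $\kappa^2N[U]\to|\nabla^\perp h|^2/(2\partial_r\phi)$, which is even
in $x'$. By \eqref{N}, $\kappa^2N[U]|\psi|\le CE^2$, and $E^2\in L^1(m)$
because $\gamma_2<1$. So the last integral is $o(\kappa^{-2})$. In the first
integral,
\[
\partial_\nu\psi'\,dS=e^{\alpha r}\Big(\nabla g
+\alpha\,(x'\cdot\nabla g-g)\frac{x'}r\Big)dx',\qquad
r=|x'|+O(\kappa^{-2}|x'|^3).
\]
The terms with $g_2$ are odd, and contribute $o(\kappa^{-2})$ since $\phi$ and
$h$ are even. The means of $\nabla g_3$ and $g_3x'/r$ over the sphere $|x'|=r$
are $\frac{r^2}{2(n-1)}\nabla\Delta g_3$ and
$\frac{r^3}{2(n-1)(n+1)}\nabla\Delta g_3$. Therefore
\[
\kappa^2\frac d{dt}I(U,0)=-\frac{|\Sp^{n-2}|}{4(n-1)}\nabla\Delta g_3
\int_0^\infty(\alpha r-1)(1+\alpha^2r)\,r^ne^{-2\theta r}dr+o(1).
\]
With $M_n=n!/(2\theta)^{n+1}$, the integral equals $2(n+2)M_n/(n-1)^2$, while
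$\frac12\alpha^2m_2=|\Sp^{n-1}|M_n/(n(n-1))$. Integrating over $[0,T]$ and
substituting in \eqref{shift} proves the lemma.
\end{proof}

\subsection*{Proof of Theorem \ref{main}}

We work in the scaled variables, and $t_0$, $t_{j_1}$ have their meaning from
\S\ref{s3}. For $t\le t_0+1$ no minimum point of $v(t)$ lies on
$\partial\Omega$, by Lemma \ref{start}. For $t_0+1\le t\le t_{j_1}$ the minimum
point is unique and interior, by Lemma \ref{target}. For all
$t\ge t_{j_1}+S+1$ it is unique and lies on $\partial\Omega$, by Lemmas
\ref{capture}, \ref{improve}(B) and \ref{target}. Hence
\[
t_{j_1}\le\kappa^2\tau_\kappa\le t_{j_1}+S+1 .
\]
Choosing $\eps_*$, $1/D$ and $\eps$ small in terms of $\eta$, we obtain (ii)
from Lemma \ref{target}. Since $d_0=\kappa d_y$ and $\eps_*$ is arbitrarily
small, Corollary \ref{arrival} gives (i) and (iii).

During the collision and the following $\lceil\sqrt\kappa\rceil$ steps the
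centre moves by $O(1)$, so it remains at $\kappa p+o(\kappa)$. From then on,
Lemma \ref{slide} says that $\zeta_j/\kappa$ is an Euler scheme for
$z'=A_n'\nabla_{\partial G}H(z)$, with step $T\kappa^{-3}$ and with an error in
the vector field which is uniformly $o(1)$. One step corresponds to the time
$T\kappa^{-2}$ in the original variables. Gronwall's inequality gives the first
assertion of (iv). A non-degenerate local maximum of $H$ is an exponentially
stable equilibrium. So for large $\kappa$ the scheme cannot leave a given small
ball around it, which gives the second assertion.\qed

\end{document}
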